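# Chaotic Cavities: The Ensembles That Obey Wigner's Conjecture for Every Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular ensembles describe the $S$ matrix of a chaotic cavity at one energy through a postulate of equal a priori probabilities. We impose that postulate on the whole function $S(E)$ (Wigner's conjecture), for a causal, lossless cavity with a discrete spectrum in which any number of channels can be opened. All solutions are found, in the orthogonal, unitary and symplectic classes: each is a unique mixture of random-matrix cavities coupled to a closed auxiliary system. At fixed mean time delay, the pure random-matrix ensemble is the only solution that maximizes the entropy of the density of states, or the mean capacitance. Among the solutions, the known one-channel distribution of time delays at a single energy therefore implies Wigner–Dyson levels, Porter–Thomas widths and all the many-energy statistics. For invariant systems with a finite, growing number of channels, we give a necessary and sufficient condition for convergence to the random-matrix ensemble.

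---

The scattering of a wave by a chaotic cavity can be described, at one given energy, without reference to a Hamiltonian. One assigns equal a priori probabilities to the scattering matrices allowed by flux conservation and symmetry, and obtains Dyson's circular ensembles [1]. In the presence of direct processes, a maximum-entropy argument leads to Poisson's kernel [2].

Many observables involve more than one energy. The capacitance of a mesoscopic conductor is governed by the energy derivative of $S$ [3], and the spectrum of the closed cavity by its whole energy dependence. For such quantities it is customary to assume a Gaussian ensemble of Hamiltonians, or an equivalent model [4].

Gopar, Mello and Büttiker [5] went part of the way without that assumption. They obtained the one-channel distribution of capacitances from the Porter–Thomas law and a conjecture of Wigner [6], according to which the statistics of the function $S(E)$ are unchanged by a constant phase shift. They left open the question of which distributions have this property.

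In this Letter we find all of them, when the conjecture is required for every number of channels, and we identify the principle that singles out random-matrix theory among them.

We treat the three classes together. Matrices and Hilbert spaces are real, complex or quaternionic for $\beta=1,2,4$, and a *rotation* is a unitary map of the same kind. Quaternions are represented by $2\times2$ blocks when complex scalars occur. Traces, ranks and multiplicities count a Kramers pair once. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. A standard Gaussian variable has $\beta$ independent real components and $\langle|g|^2\rangle=1$.

By a *cavity* we mean a family of functions

$$K_{ab}(z)=C_{ab}+zD_{ab}+\sum_\lambda w_{\lambda a}^*w_{\lambda b}\left[\frac1{E_\lambda-z}-\frac{E_\lambda}{1+E_\lambda^2}\right],\qquad a,b=1,2,\dots\tag{1}$$

Here $C$ is Hermitian, $D$ is nonnegative, and $\sum_\lambda|w_{\lambda a}|^2/(1+E_\lambda^2)<\infty$. Each bounded interval contains finitely many $E_\lambda$, repetitions included. For finitely many channels, (1) is the general causal, lossless reaction matrix with isolated poles. Its *levels* are the poles, counted with the rank of the residue.

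Opening the first $N$ channels gives the $N\times N$ corner $K_N$ of $K$, and

$$S_N=\frac{1+iK_N}{1-iK_N},\qquad Q_N=\frac1{2i}S_N^\dagger\frac{dS_N}{dE},\qquad \tau_N={\rm tr}\,Q_N .\tag{2}$$

The eigenvalues of $Q_N$ are the proper delay times, and $\tau_N/\pi$ is the density of states. Both are taken at $E=0$ unless an argument is shown. In units in which the mean level spacing is $\pi$, $\tau_1$ is the dimensionless time delay of Ref. [5]. The ratio of the electrochemical to the geometric capacitance is

$$\alpha=\frac{\tau_N}{\tau_N+\eta},\tag{3}$$

with a constant $\eta>0$.

Dyson's requirement of equal a priori probabilities, applied to the function $S(E)$ as a whole, is the

*Postulate*: for every $N$, the distribution of the function $S_N(E)$ is invariant under

$$S_N(E)\to U\,S_N(E)\,U'.\tag{4}$$

The matrices $U,U'$ are unitary and independent of energy. For $\beta=1$ (or $4$), $U'$ is the transpose (or dual) of $U$.

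This is Wigner's conjecture in the many-channel form of Ref. [7]. We assume neither independence of levels and widths, nor level repulsion, nor stationarity in energy.

The standard solution is the *random-matrix cavity*

$$K^0_{ab}(z)=\sum_j\frac{g_{ja}^*g_{jb}}{y_j-z}.\tag{5}$$

The $y_j$ form the sine process of index $\beta$ (Wigner–Dyson levels) with density $1/\pi$. The $g_{ja}$ are standard Gaussian variables, independent of each other and of the $y_j$. Every infinite sum over $j$ means the limit in probability, as $L\to\infty$, of the sum over $|y_j|\le L$. For this ensemble $\tau_1$ has the density [5,8]

$$w_\beta(\tau)=\frac{(\beta/2)^{\beta/2}}{\Gamma(\beta/2)}\,\tau^{-2-\beta/2}\,e^{-\beta/2\tau}.\tag{6}$$

Brouwer, Frahm and Beenakker [7] showed that the random-matrix model obeys the postulate; related one-channel results for all $\beta>0$ are in Ref. [9]. Their argument uses the stub model of Ref. [10], from which we borrow the idea and the name. Our concern is the converse.

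The pattern for our argument is the classification of invariant measures on infinite Hermitian matrices [11], in particular its proof by approximation with measures on orbits. In that setting Borodin and Olshanski [12] found the sine process in the decomposition of the infinite Lorentzian matrix, which is our $K(0)$. Those works deal with one matrix, and hence with one energy. The passage from circular ensembles to level statistics was studied in Ref. [13] for eigenphases that rotate almost rigidly. Recent characterizations of the sine process [14] start from the loop or equilibrium equations of a logarithmic gas.

To state the results, call a *stub* a triple $\sigma=(\gamma,T,B)$. Here $\gamma\ge0$ is a number, $T$ is a compact self-adjoint operator on a separable Hilbert space $\mathcal H$, and $B\ge0$ is an operator of finite trace on $\mathcal H$. We write $\kappa=\gamma+{\rm tr}\,B$. The stub is *reduced* if no eigenvector of $T$ with nonzero eigenvalue is annihilated by $B$. The distance between stubs is

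$$|\kappa-\kappa'|+\inf_V\left(\|VTV^\dagger-T'\|+\|VBV^\dagger-B'\|\right).\tag{7}$$

The infimum is over rotations, each space being first enlarged by an infinite-dimensional subspace on which the operators vanish. Stubs at distance zero are identified.

Let $\zeta_j$ be Gaussian vectors in $\mathcal H$ with covariance $B$, independent of each other and of $y,g$. We denote by $P_\sigma$ the ensemble

$$K(z)=\lim_{L\to\infty}g^\dagger\,[\,y-\gamma z-\Sigma(z)\,]^{-1}g,\qquad \Sigma_{jl}(z)=z\,\zeta_j^\dagger(1-zT)^{-1}\zeta_l ,\tag{8}$$

where $y={\rm diag}(y_j)$ and the indices are restricted to $|y_j|\le L$. We show below that the limit exists in probability. It describes a random-matrix cavity of level density $\gamma/\pi$, coupled with Gaussian amplitudes to a closed auxiliary system. For $\gamma=1$ and $B=0$ it is (5).

*Theorem 1.* An ensemble of cavities obeys the postulate if and only if it is a mixture $\int P_\sigma\,d\nu(\sigma)$, where $\nu$ is a probability measure on reduced stubs. The measure $\nu$ is unique. Under $P_\sigma$, as $N\to\infty$, the proper delay times in decreasing order converge in probability to the eigenvalues of $B$, and $\tau_N$ converges in probability to $\kappa$.

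Apart from the energy scale, then, the only freedom lies in those delay times that remain finite however many channels are opened. An extremal principle removes it. Let $\langle\cdot\rangle_0$ denote the average over (5).

*Theorem 2.* Let an ensemble of cavities obey the postulate and have $\langle\tau_1\rangle=1$. Then, for every $N$ and every convex $f:[0,\infty)\to\mathbb R$,

$$\langle f(\tau_N)\rangle\ge\langle f(\tau_N)\rangle_0 .\tag{9}$$

If the two sides are finite and equal for one $N$ and one strictly convex $f$, the ensemble is (5), for all channels and all energies jointly. In particular, this is so if $\tau_1$ has the density (6) at the single energy $E=0$.

Any finite nonzero $\langle\tau_1\rangle$ can be made equal to 1 by a change of energy unit. For one channel, (9) gives

$$-\langle\tau_1\ln\tau_1\rangle\le\psi(\beta/2)-\ln(\beta/2),\qquad \langle\alpha\rangle\le\int_0^\infty\frac{\tau\,w_\beta(\tau)}{\tau+\eta}\,d\tau ,\tag{10}$$

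where $\psi$ is the digamma function. The first quantity is the entropy of the density of states. Equality in either bound forces Wigner–Dyson levels and independent Porter–Thomas widths.

For systems with finitely many channels we obtain a sharp criterion of the type proposed by Thouless [15]: the fully open system must have an $S$ matrix that is constant on the scale of the level spacing.

*Theorem 3.* For each $M$, let $S^{(M)}$ be an $M$-channel ensemble of the form (1), (2), invariant under (4) with $N=M$. No relation between different $M$ is assumed. As $M\to\infty$, the following are equivalent.

(a) In probability, $\tau_M\to1$ and $\max_{|E|\le L}\|S^{(M)}(E)-S^{(M)}(0)\|\to0$ for every $L$.

(b) For every $N$, the levels, their residues in $K_N$, the matrix $Q_N$ and the function $K_N(z)$, ${\rm Im}\,z>0$, converge jointly in law to those of (5).

(c) The levels converge in law to the sine process, and $\tau_1$ converges in law to (6).

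We now derive these results, beginning with the algebra of one $M$-channel system. If it has no level at zero, (1) can be written as

$$K(z)=\Lambda+z\,Y^\dagger(1-zG)^{-1}Y,\tag{11}$$

with $\Lambda=K(0)$, $G={\rm diag}(1/E_\lambda)\oplus0$, and $Y$ formed from the rows $w_\lambda/E_\lambda$ and those of $D^{1/2}$. Conversely, every triple $(\Lambda,Y,G)$ with $\Lambda$ Hermitian and $G$ compact and self-adjoint gives a function (1). This is the operator description of an open system due to Livšic [16].

We can discard the eigenvectors of $G$ with nonzero eigenvalue that are annihilated by $Y^\dagger$. The resulting *reduced* triple is determined by $K$, up to rotations and null spaces. The nonzero eigenvalues of its $G$ are the inverse levels.

We compare triples, reduced or not, with the distance

$$\|\Lambda-\Lambda'\|+\inf_V\left(\|VY-Y'\|+\|VGV^\dagger-G'\|\right).$$

Convergence in this distance implies convergence of $K(0)$, of $K'(0)$, of $K(z)$ locally uniformly for ${\rm Im}\,z>0$, and of the nonzero eigenvalues of $G$. The residues belonging to simple limiting eigenvalues converge too.

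Put $\Phi=\arctan\Lambda$ and $X=(1+\Lambda^2)^{1/2}$, and define

$$R=YX^{-1},\qquad T=G-R\Lambda R^\dagger,\qquad B=RR^\dagger,\qquad A(z)=zR^\dagger(1-zT)^{-1}R .\tag{12}$$

The resolvent identity gives

$$A(1-\Lambda A)^{-1}=zR^\dagger(1-zT-zR\Lambda R^\dagger)^{-1}R .\tag{13}$$

Hence

$$K=\Lambda+XA(1-\Lambda A)^{-1}X=(\sin\Phi+\cos\Phi\,A)(\cos\Phi-\sin\Phi\,A)^{-1},$$

which is equivalent to

$$S(z)=e^{i\Phi}\,r(z)\,e^{i\Phi},\qquad r=\frac{1+iA}{1-iA},\qquad r(0)=1.\tag{14}$$

These relations can also be read backwards, starting from arbitrary $\Lambda,T,R$.

When the triple is reduced, we call $(0,T,B)$ *the stub of $K$*. It is reduced, because $T$ and $G$ agree on the kernel of $R^\dagger$. The matrix $Q_M=(1+i\Lambda)^{-1}Y^\dagger Y(1-i\Lambda)^{-1}$ has the same spectrum as $R^\dagger R$. So the nonzero eigenvalues of $B$ are the nonzero proper delay times, and $\kappa=\tau_M$.

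Suppose now that the ensemble is invariant under (4) with $N=M$. Its law is unchanged if we apply an independent, uniformly distributed element of that group. By (14), this amounts to applying to $r$ a uniform element independent of $r$. The group is transitive on the unitary matrices of the symmetry class, and the stabilizer of the unit matrix consists of the conjugations by rotations. Thus $S$ has the law of

$$e^{i\Phi}\,O\,r(z)\,O^\dagger e^{i\Phi},$$

where $e^{2i\Phi}$ belongs to the circular ensemble, $O$ is a uniform rotation, and $\Phi,O,r$ are independent. In (12), $R$ is replaced by $RO^\dagger$.

Write $\tan\Phi=\sum_{j=1}^M(M/y_j)\,v_jv_j^\dagger$. The $v_j$ form a uniform orthonormal frame, independent of the $y_j$. The vectors $o_j={\rm sgn}(y_j)\,O^\dagger v_j$ form a second uniform frame, independent of both. Let $h_j=\sqrt M\,Ro_j$, and let the row $g_j$ consist of the first $N$ components of $\sqrt M\,v_j^\dagger$. The corner $K_N$ is then described by the triple

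$$\Lambda=\sum_j\frac{g_j^\dagger g_j}{y_j},\qquad Y=\sum_jc_j\,h_jg_j,\qquad G=T+\sum_j\frac{h_jh_j^\dagger}{y_j},\tag{15}$$

where $c_j=y_j^{-1}(1+y_j^2/M^2)^{1/2}$. The operator $G$ is that of the full $M$-channel system. The law of (15) depends on $R$ only through $B$, and every stub $(0,T,B)$ with ${\rm rank}\,B\le M$ defines an invariant ensemble in this way.

For a general stub, take $y_j,g_j,\zeta_j$ as in (8). Let $e_j$ be the basis of $\ell^2$, and define on $\ell^2\oplus\mathcal H$

$$h_j=\sqrt\gamma\,e_j\oplus\zeta_j,\qquad \Lambda=\sum_j\frac{g_j^\dagger g_j}{y_j},\qquad Y=\sum_j\frac{h_jg_j}{y_j},\qquad G=(0\oplus T)+\sum_j\frac{h_jh_j^\dagger}{y_j}.\tag{16}$$

When the sums are cut at $|y_j|\le L$, the function (11) is exactly the expression under the limit in (8). This follows from (13), with $y^{-1}$ in place of $\Lambda$ and the matrix $h$ of columns $h_j$ in place of $R$.

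*Lemma 1.* The sums (16) converge in probability in Hilbert–Schmidt norm. If stubs $(0,T_M,B_M)$ with ${\rm rank}\,B_M\le M$ converge to $\sigma$, then for every $N$ the triple (15) converges in law to (16).

*Proof.* In (15), $y_j=M\tan(\vartheta_j/2)$, where the $\vartheta_j\in(-\pi,\pi)$ are distributed as the eigenphases of the circular ensemble. We use two known facts.

(i) The points $M\vartheta_j/2$ converge in law to the sine process, which is simple, stationary and symmetric under reflection [17].

(ii) The number of $\vartheta_j$ in an arc of length $\ell$ has variance at most $C_\beta\ln(2+M\ell)$. For the sine process and an interval of length $\ell$, the bound is $C_\beta\ln(2+\ell)$ [18].

We first bound the tails. Let $s_p$ be the sum of $y_j^{-p}$ over $L<|y_j|\le L'$. In both models the density of the $y_j$ is at most $1/\pi$, and $\langle s_1\rangle=0$ by symmetry. The positive $y_j$ contribute $\int_L^\infty n(t)\,t^{-2}dt$ to $s_1$, where $n(t)$ counts the points in $(L,\min(t,L')]$. Therefore, uniformly in $M$ and $L'$,

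$$\langle s_2\rangle\le\frac2{\pi L},\qquad \langle s_1^2\rangle^{1/2}\le C\int_L^\infty\frac{\sqrt{\ln(2+t)}}{t^2}\,dt .\tag{17}$$

In both models $\langle\|h_j\|^2\rangle=\kappa$ and $\langle\|h_j\|^4\rangle\le3\kappa^2$. In the model (16), every fixed finite Hermitian matrix $Z$ satisfies

$$\left\langle\left\|hZh^\dagger-[\gamma Z\oplus({\rm tr}\,Z)B]\right\|_2^2\right\rangle\le3\kappa^2\|Z\|_2^2 .\tag{18}$$

Indeed, a rotation makes $Z$ diagonal without changing the law of the $\zeta_j$, and the expression inside the norm becomes a sum of independent centered terms.

In the model (15), the operators $h_jh_j^\dagger-B$ are exchangeable, have mean zero and add up to zero. The covariance of two of them is thus $-1/(M-1)$ times the variance of one. For $M\ge2$ and real $a_j$, it follows that

$$\Big\langle\Big\|\sum_ja_j(h_jh_j^\dagger-B)\Big\|_2^2\Big\rangle\le6\kappa^2\sum_ja_j^2 .$$

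The same estimates apply to $g_j^\dagger$, with $\gamma=0$ and $B$ the $N\times N$ unit matrix. The terms of $Y$ are uncorrelated, by the symmetry $g_j\to-g_j$. Given the $y_j$, the tails of $G$, $\Lambda$ and $Y$ therefore have mean square norms at most

$$\kappa^2(s_1^2+6s_2),\qquad N^2(s_1^2+6s_2),\qquad N\kappa\,(s_2+1/M),\tag{19}$$

the term $1/M$ being absent for (16). Together with (17), this proves the first assertion. It also reduces the second to sums cut at a fixed $L$.

By (i) we may couple the $y_j$ so that they converge almost surely. The number $J$ of points in $[-L,L]$ is then eventually constant, and $c_j\to1/y_j$. Any $J$ columns of a uniform rotation, multiplied by $\sqrt M$, can be written as $\Xi(\Xi^\dagger\Xi/M)^{-1/2}$, with $\Xi$ a standard Gaussian $M\times J$ matrix. The last factor tends to the unit matrix. We may therefore take the $g_j$ to be standard Gaussian rows and put $h_j=B_M^{1/2}\xi_j$, with independent sequences $\xi_j$ of standard Gaussian variables.

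After rotations, $T_M\to T$ and $B_M\to B$ in norm. Write $h_j=\zeta_j+\delta_j$, with

$$\zeta_j=B^{1/2}\xi_j,\qquad\delta_j=C_M\xi_j,\qquad C_M=B_M^{1/2}-B^{1/2}.$$

The operators $C_M$ tend to zero in norm and have bounded $\|C_M\|_2$. They thus tend to zero weakly in the Hilbert–Schmidt space, so that

$$\|C_M\|_2^2={\rm tr}\,B_M-{\rm tr}\,B+o(1)\to\gamma .$$

Each product $\delta_j^\dagger\delta_l$ has variance at most $2\|C_M\|^2\|C_M\|_2^2\to0$. Hence the Gram matrix of the $\delta_j$ tends in probability to $\gamma$ times the unit matrix. Moreover, $\Pi\delta_j\to0$ for every projection $\Pi$ of finite rank.

Choose $\Pi$ so that $\|T-\Pi T\Pi\|$ and ${\rm tr}\,(1-\Pi)B$ are as small as we please. There is a rotation from $\mathcal H$ to $\ell^2\oplus\mathcal H$ that fixes the range of $\Pi$ and brings each $\delta_j$ within $o(1)$ of $\sqrt\gamma\,e_j$. By the choice of $\Pi$, it changes $T$ and, in probability, the $\zeta_j$ arbitrarily little. The distance between the two truncated triples therefore tends to zero in probability. ∎

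Since $G$ is compact and does not depend on $N$, $P_\sigma$ is an ensemble of cavities in the sense of (1). By Skorokhod's representation, Lemma 1 also holds for random stubs that converge in law.

*Lemma 2.* Consider invariant $M$-channel ensembles with $M\to\infty$. Suppose that $\tau_1$, the inverse distance from zero to the nearest level, and the number of levels in each bounded interval are tight. Then every subsequence has a further subsequence along which the stubs converge in law.

*Proof.* Take $N=1$ in (15). The variable $K_1(0)$ is tight by (17) and (19), so $K_1'(0)=\tau_1[1+K_1(0)^2]$ is tight. Because the frame $o_j$ is uniform, $K_1'(0)=\|Y\|^2$ has the law of

$$\Big(\sum_jc_j^2|g_j|^2\Big)\,\|h_1\|^2 .$$

The first factor stays away from zero in probability, and is independent of the stub and of $h_1$. Given the stub, the Paley–Zygmund inequality shows that $\|h_1\|^2\ge\kappa/2$ with probability at least $1/12$. Hence $\kappa$ is tight. By (i), (17) and (19), so is $\|G-T\|_2$.

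Let $\mu_k$ denote singular values in decreasing order. Then

$$\mu_{2k-1}(T)\le\mu_k(G)+\frac{\|G-T\|_2}{\sqrt k},\qquad \mu_k(B)\le\frac\kappa k .$$

The nonzero $\mu_k(G)$ are the inverse moduli of the levels. Thus $\|T\|$ is tight, and $\mu_k(T)$ and $\mu_k(B)$ tend to zero in probability as $k\to\infty$, uniformly in $M$.

With probability arbitrarily close to one, the stubs therefore lie in a set on which $\kappa$ is bounded and the singular values are dominated by a fixed sequence tending to zero. Such a set is totally bounded for (7): up to any given error, both operators act on a common subspace of bounded dimension.

The space of stubs is complete. Along a rapidly Cauchy sequence one can choose representatives that converge in norm, and the inequality ${\rm tr}\,B\le\kappa$ survives by Fatou's lemma. Prokhorov's theorem now applies. ∎

*Proof of the representation in Theorem 1.* Given $\sigma$, let $m=\lfloor M/2\rfloor$. Form $B_M$ by keeping the $m$ largest eigenvalues of $B$ and adding $\gamma/m$ times a projection of rank $m$. Then $(0,T,B_M)\to\sigma$, and each of these stubs defines an invariant $M$-channel ensemble.

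Since $1+S=2(1-iK)^{-1}$, passing to the corner $K_N$ replaces $S$ by

$$S_N=S_{11}-S_{12}(1+S_{22})^{-1}S_{21},$$

where the index 1 labels the first $N$ channels. This operation commutes with (4) acting on those channels. The corners are thus invariant, and by Lemma 1 so is their limit $P_\sigma$. Lemma 1 and a diagonal argument also show that $P_\sigma$ depends continuously on $\sigma$. Mixtures are therefore well defined, and they obey the postulate.

Conversely, let an ensemble of cavities obey the postulate. Its corners $K_M$ satisfy the hypotheses of Lemma 2, because $\tau_1$ does not depend on $M$ and the levels of $K_M$ are among the $E_\lambda$. Almost surely none of those levels is zero, since $S_M(0)$ has the circular distribution.

Along a subsequence, the stub of $K_M$ has a limiting law $\nu$. For fixed $N$ and every $M\ge N$, the law of $K_N$ is given by (15) with this random stub. By Lemma 1, it equals the law of $K_N$ in the mixture $\int P_\sigma\,d\nu$.

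Finally, we may make the stubs reduced. Eigenvectors of $T$ in the kernel of $B$ are orthogonal to the $\zeta_j$, and do not enter (8). ∎

Uniqueness will be proved after Theorem 3. First we record two properties of the ensemble (5), which is stationary and, as just shown, invariant.

The eigenphases of $S_N(E)$ increase with $E$, and their sum has derivative $2\tau_N(E)$. Consequently $\int_0^L\tau_N(E)\,dE$ is the integral, over $0<\phi<\pi$, of the number of levels of $e^{2i\phi}S_N$ in $[0,L]$. For $N=1$, the width of such a level is $1/\tau_1(E)$. Taking averages, with a weight $f(\tau_1(E))$ in the one-channel case, we obtain

$$\langle\tau_N(E)\rangle_0=1,\qquad\langle\tau_1f(\tau_1)\rangle_0=\langle f(1/|g|^2)\rangle .\tag{20}$$

This is the argument of Refs. [5,6]. The second relation gives (6), and also the value of the entropy in (10).

*Proof of Theorem 2.* The matrix $\Lambda$ in (16) does not depend on the stub. Let $u$ be the map into $\ell^2$ with rows $g_j/y_j$, so that $Y=hu$ and $\tau_N=\|huX^{-1}\|_2^2$. The squared singular values of $uX^{-1}$ are the proper delay times $q_1,\dots,q_N$ of (5). Applying $h$ to the corresponding orthonormal singular vectors gives

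$$\tau_N=\sum_{a=1}^Nq_aW_a,\qquad W_a=\gamma+\|\zeta'_a\|^2 .\tag{21}$$

Given the stub, the $\zeta'_a$ are independent Gaussian vectors with covariance $B$. The stub and the $\zeta'_a$ are independent of the $q_a$.

For $N=1$, (20) and the hypothesis $\langle\tau_1\rangle=1$ give $\langle W_a\rangle=1$. The conditional mean of $\tau_N$ given the $q_a$ is thus $\sum_aq_a$, and (9) is Jensen's inequality.

If equality holds, with finite sides and a strictly convex $f$, then $\sum_aq_aW_a=\sum_aq_a$ almost surely. Given the stub and the $q_a$, the left side has variance $(2/\beta)\,{\rm tr}\,B^2\sum_aq_a^2$. The $q_a$ do not all vanish, so $B=0$, and then $\gamma=1$, almost surely. Equation (8) reduces to (5).

If $\tau_1$ has the density (6), then $\langle\tau_1\rangle=1$ and equality holds for $f(\tau)=1/(1+\tau)$. ∎

This proof did not require the stubs to be reduced.

*Proof of Theorem 3.* Let $(0,T_M,B_M)$ be the stub of the $M$-channel system. We claim that (a) is equivalent to

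$$\|T_M\|\to0,\qquad\|B_M\|\to0,\qquad{\rm tr}\,B_M\to1\tag{22}$$

in probability. We have ${\rm tr}\,B_M=\tau_M$ and $\|S(E)-S(0)\|=\|r(E)-1\|$. If (22) holds, the bound

$$\|A(E)\|\le\frac{|E|\,\|B_M\|}{1-|E|\,\|T_M\|}$$

gives (a). Conversely, if $\|r(E)-1\|<2$ on $[-L,L]$, then $A$ has no pole there. As the stub is reduced, $\|T_M\|<1/L$. For $L\ge1$ this implies $A(1)\ge R^\dagger R/2$, so that $\|B_M\|\le2\|A(1)\|$. Thus (a) implies (22).

Condition (22) says that the stubs converge to $(1,0,0)$. Lemma 1 then gives (b), which implies (c).

Assume (c). Lemma 2 applies; let $\sigma$ be a random stub obtained as a limit along a subsequence. By Lemma 1, the corresponding mixture has the delay distribution (6). The proof of Theorem 2 gives $B=0$ and $\gamma=1$.

Now $G=y^{-1}\oplus T$. The limiting levels are thus the $y_j$, together with the inverses of the nonzero eigenvalues of $T$. By (c) their mean density is $1/\pi$, which the $y_j$ already exhaust. Hence $T=0$. Every limit is $(1,0,0)$, and (22) follows. ∎

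*Proof of the remaining assertions of Theorem 1.* We show that, under $P_\sigma$ with $\sigma$ reduced, the stub of $K_N$ converges to $\sigma$ in probability as $N\to\infty$. This gives the statements on delay times. It also identifies $\nu$ as the limiting law of the stub of $K_N$, and so proves uniqueness.

Consider first the ensemble (5). Its triple is reduced, and its stub is given by

$$T_N^0=y^{-1}-u\Lambda X^{-2}u^\dagger,\qquad B_N^0=uX^{-2}u^\dagger .$$

Condition (c) holds for the corners of (5), so these operators satisfy (22). We need the further limits in probability

$$\|B_N^0\|_2\to0,\qquad\|T_N^0\|_2\to0,\qquad{\rm tr}\,T_N^0\to0,\tag{23}$$

where the trace is a symmetric sum over $j$, as before. The first follows at once from (22).

For the second, the nonzero eigenvalues of $T_N^0$ are the inverses of energies $\epsilon$ at which an eigenphase of $r$ is an odd multiple of $\pi$. These eigenphases vanish at $E=0$ and increase with $E$. The number of $\epsilon$ in $[-t,t]$ is therefore at most $(2/\pi)\int_{-t}^t\tau_N(E)\,dE$, whose mean is $4t/\pi$ by (20). It follows that

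$$\Big\langle\sum_{|\epsilon|>L}\epsilon^{-2}\Big\rangle_0\le\frac8{\pi L}$$

for every $N$. Since $\|T_N^0\|\to0$, the second limit follows.

For the third, introduce

$$F(z)=\sum_j\frac1{y_j-z}-{\rm tr}\left[\frac{dK^0_N}{dz}\,(K_N^0+i)^{-1}\right],\qquad F(0)={\rm tr}\,T_N^0+i\,{\rm tr}\,B_N^0 .$$

With all sums cut at $L$, $F(z)$ equals ${\rm tr}\,(y-igg^\dagger-z)^{-1}$. Hence ${\rm Im}\,F\ge0$ in the upper half-plane. The law of $F$ is invariant under real translations.

For $z=is$ and $s\to\infty$, the first term of $F$ tends to $i$ in probability, by (ii). The second is bounded by $\sum_j\|g_j\|^2/(y_j^2+s^2)$, whose mean is $N/s$. The average of the bounded analytic function $(F-i)/(F+i)$ does not depend on ${\rm Re}\,z$. It is therefore constant, and its limit at $i\infty$ shows that it is zero. By bounded convergence it also vanishes at $z=0$.

As $N\to\infty$ we have ${\rm Im}\,F(0)\to1$. With $x={\rm tr}\,T_N^0$, the real part of that average is thus $\langle x^2/(x^2+4)\rangle_0+o(1)$. This forces $x\to0$ and completes (23).

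For a general $\sigma$, apply (12) to the triple (16). The resulting operators are

$$T_N=(0\oplus T)+h\,T_N^0\,h^\dagger,\qquad B_N=h\,B_N^0\,h^\dagger ,$$

the products being limits of sums cut at $L$. Use (18) conditionally on $y$ and $g$, and remove the cutoff by Fatou's lemma. Together with (22) and (23), this shows that $T_N\to0\oplus T$ and $B_N\to0\oplus B$ in norm, in probability. Also ${\rm tr}\,B_N\to\kappa$, by (21), because $\sum_aq_a\to1$ and $\max_aq_a\to0$.

To obtain the stub of $K_N$, we must still discard the eigenvectors of $T_N$ that $B_N$ annihilates. Their eigenvalues tend to zero. Otherwise, along an almost surely convergent subsequence, the compactness of $T$ would yield an eigenvector of $T$ with nonzero eigenvalue in the kernel of $B$. That is excluded because $\sigma$ is reduced. ∎

A star of wires illustrates the three theorems. Take $S=U\,{\rm diag}(e^{2i\ell_aE})\,U'$, with $M$ arbitrary lengths satisfying $\sum_a\ell_a=1$ and a uniformly distributed transformation (4). By Theorem 3, the random-matrix limit is reached exactly when $\max_a\ell_a\to0$. The lengths need not be comparable or incommensurate.

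If instead $\ell_1=\ell>0$ is kept fixed and the other lengths are equal, Lemma 1 gives a limit that is stationary in energy and obeys the postulate. By (21) its time delay is $q_1(1-\ell+\ell|g|^2)$, where $q_1$ has the density (6) and $g$ is an independent standard Gaussian variable. The postulate and stationarity alone therefore do not imply (6). At the other extreme, $M=1$ gives $\tau_1\equiv1$, which violates (10). The possibility of opening further channels is thus essential in Theorem 2.

In conclusion, we have carried the postulate of equal a priori probabilities from one energy to the whole function $S(E)$, for lossless cavities with a discrete spectrum, no direct processes and an unlimited supply of channels. The postulate itself is assumed, and has not been derived from the dynamics of any particular cavity. Together with causality, it fixes the ensemble up to an energy scale and a closed auxiliary system, both possibly random. At a given mean delay, maximizing the entropy of the density of states removes this freedom and yields the random-matrix ensemble, with no assumption on a Hamiltonian. Within this class, the mean capacitance that follows from Ref. [5] is the largest possible, and attaining it determines all the statistics of levels, widths and scattering.

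**References**

[1] F. J. Dyson, J. Math. Phys. **3**, 140 (1962).

[2] P. A. Mello, P. Pereyra and T. H. Seligman, Ann. Phys. (N.Y.) **161**, 254 (1985); P. A. Mello and H. U. Baranger, arXiv:cond-mat/9812225.

[3] M. Büttiker, H. Thomas and A. Prêtre, Phys. Lett. A **180**, 364 (1993).

[4] For a recent review, see Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[5] V. A. Gopar, P. A. Mello and M. Büttiker, Phys. Rev. Lett. **77**, 3005 (1996).

[6] E. P. Wigner, Ann. Math. **53**, 36 (1951); Proc. Cambridge Philos. Soc. **47**, 790 (1951).

[7] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media **9**, 91 (1999).

[8] For $\beta=2$, see also Y. V. Fyodorov and H.-J. Sommers, Phys. Rev. Lett. **76**, 4709 (1996).

[9] J. Najnudel and B. Virág, arXiv:1904.00848; B. Valkó and B. Virág, arXiv:2207.10626.

[10] P. W. Brouwer and M. Büttiker, Europhys. Lett. **37**, 441 (1997).

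[11] D. Pickrell, Pacific J. Math. **150**, 139 (1991); G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[12] A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001).

[13] E. B. Bogomolny, Nonlinearity **5**, 805 (1992); E. Doron and U. Smilansky, Nonlinearity **5**, 1055 (1992); G. Berkolaiko and B. Winn, Trans. Amer. Math. Soc. **362**, 6261 (2010).

[14] P. Bourgade and J. Huang, arXiv:2607.07617; T. Assiotis, arXiv:2609.06832; S. Chabredier and T. Leblé, arXiv:2611.19271.

[15] J. T. Edwards and D. J. Thouless, J. Phys. C **5**, 807 (1972).

[16] M. S. Livšic, *Operators, Oscillations, Waves (Open Systems)* (American Mathematical Society, Providence, 1973).

[17] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009). For $\beta=1,2,4$ the limit is classical; see M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004).

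[18] J. Najnudel and B. Virág, *Uniform point variance bounds in classical beta ensembles*, Random Matrices Theory Appl. **10**, 2150033 (2021).
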